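# A Spectral Approximation Scheme for Product Quantization of Weakly Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization (PQ) splits $\mathbb R^d$ into orthogonal subspaces and runs $k$-means in each. Its accuracy depends on the subspaces. For Gaussian data the best ones are spanned by eigenvectors of the covariance, but for other data the usual methods offer no global guarantee. We give a polynomial-time approximation scheme for a broad class of non-Gaussian sources. Fix the subspace dimension, the codebook size and $\varepsilon>0$. Suppose the source has subexponential tails and that, in some unknown orthonormal basis, its cumulants are summable and nearly confined to cells of bounded size. This covers independent bounded blocks and bounded finite-range random fields, in any rotation. From polynomially many samples we compute a quantizer whose distortion per coordinate is within $\varepsilon$ of the optimum over all rotations and codebooks. An adversary may first move the samples by a small constant mean squared amount per coordinate. We also show that without the cell condition no such scheme exists unless NP $\subseteq$ BPP. The result is theoretical: the polynomial has large degree, and some constants come from compactness.

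## 1. Introduction

Nearest neighbor search over large collections usually runs on compressed vectors. Product quantization [12] is a standard way to compress them. It cuts a vector into $m$ pieces and replaces each piece by one of $h$ codewords, so that a distance costs $m$ table lookups. Learning the subspaces that define the pieces reduces the error considerably [6, 22]. Additive quantization [1] goes further by giving up orthogonality, at the price of a much harder encoding problem.

**Scope/rationale of this paper.** Mukherjee, Ravi, Peng and Singh [20] observed that there is little agreement on which subspaces are good or how to find them, and proposed that spectral decompositions of the data should provide them. Their method, like those of [6, 22], alternates between subspaces and codes. Even an exact solution of each half says little about the joint optimum. We study the question behind that work: *when can spectral computations find a globally near-optimal product quantizer?*

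**Our contributions.** We fix the subspace dimension and codebook size and let $d$ grow.

**(a)** For weakly dependent sources satisfying conditions (A1)–(A3) below, the full problem has a polynomial-time scheme with additive error $\varepsilon$ per coordinate (Theorem 2.1). The basis in which the dependence is weak is unknown. It need not be identifiable, and no eigenvalue gap or non-Gaussianity is required. The guarantee is relative to *every* rotation and survives small adversarial perturbations. To our knowledge, no comparable guarantee was known for non-Gaussian sources.

**(b)** Weak dependence alone is not enough. Without the cell condition (A3), a fixed additive error is NP-hard to achieve under randomized reductions, already for one-bit scalar quantizers (Theorem 5.1).

The method works at two resolutions. It first finds small subspaces that barely interact, and then optimizes the rotation inside bounded groups of them.

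**Background and Related Work.** For Gaussian sources the eigenbasis is optimal. Goyal, Zhuang and Vetterli [8] proved this for scalar quantizers. Liberty, Padaki and Ingber [15], the closest work, proved it for PQ and gave a near-optimal grouping of the eigenvectors under a model of the Gaussian $k$-means cost. For other sources the eigenbasis can be suboptimal [5]. For fixed codes, [20] asserts that a semidefinite relaxation is exact. We do not use this assertion; the analogous relaxation for one-dimensional subspaces is not always tight [7].

Robust independent component analysis [13, 14] and joint block diagonalization [3] recover a hidden structure under identifiability assumptions. Recovery would not settle our problem. For independent unit-variance Laplace coordinates and one bit per coordinate, the hidden basis has distortion $1/2$, while a Hadamard rotation approaches $1-2/\pi$.

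We borrow several ideas. Denoising by projection onto distributions with bounded moments follows [14, 29]. Random contraction of tensors with bounded flattenings follows [17, 27], and our analysis of it is the proof of the dual Sudakov inequality [23]. Averaging over spectral thresholds is due to Connes [4]. Fractional partitions and bounded gadgets come from the theory of hyperfinite graphs [16, 21], and rounding in small batches comes from Rödl [26].

## 2. A model based on cumulants

### 2.1. Preliminaries

Let $d=mr$. For a random vector $y\in\mathbb R^r$, or its law, put
$$q(y)=\min_{c_1,\dots,c_h}\mathbb E\min_l|y-c_l|^2 .$$
A *rotation* is an orthogonal matrix $V=[V_1\dots V_m]$ with blocks of $r$ columns. For a dataset $X=(x_1,\dots,x_n)$, with $x$ uniform on it, define
$$D_X(V)=\frac1d\sum_{j=1}^m q(V_j^Tx),\qquad \mathrm{OPT}(X)=\min_V D_X(V).$$
This is the objective of [6, 20, 22].

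Let $B=(B_1,B_2,\dots)$ be positive numbers. A *source* is a centered random vector $z\in\mathbb R^d$. Write $y_1,\dots,y_d$ for its coordinates in some orthonormal basis, the *hidden basis*, and $\kappa$ for joint cumulants. We use three conditions.

- **(A1) Tails.** $\mathbb E|\langle v,z\rangle|^k\le (B_1k)^k$ for all unit $v$ and all $k\ge1$.
- **(A2) Summable cumulants** [2]. $\sum_{i_2,\dots,i_k}|\kappa(y_i,y_{i_2},\dots,y_{i_k})|\le B_k$ for all $i$ and all $k\ge 2$.
- **(A3) Cells**, with parameters $K,\delta,s$. The coordinates can be split into cells of size at most $s$ so that the squared cumulants of orders $2,\dots,K$ whose indices are not all in one cell sum to at most $\delta d$.

**Theorem 2.1.** *Fix $r,h,B$ and $\varepsilon>0$. There are $K,c$ and $\delta>0$ such that, for every $s$, some randomized polynomial-time algorithm has the following guarantee. Let $z$ satisfy (A1)–(A3), and let $z_1,\dots,z_n$ be independent samples with $n\ge cd^{2K}$. Let $X$ be any dataset, possibly chosen after seeing the samples, with*
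$$\frac1n\sum_i|x_i-z_i|^2\le\delta d .$$
*Given only $X$, with probability at least $0.9$ the algorithm returns a rotation and codebooks of distortion at most $\mathrm{OPT}(X)+\varepsilon$.*

An unknown common shift of the data is harmless. Subtracting the empirical mean at most doubles $\delta$ on the event (2) below.

**Which sources are covered?** Each of the following may be given in an unknown rotation.

1. *Gaussians with bounded covariance.* Use the eigenbasis and $s=1$.
2. *Independent blocks of bounded dimension and norm.* Their laws are otherwise arbitrary. Hoeffding's inequality gives (A1), and the blocks are the cells.
3. *Bounded finite-range fields on a grid*, a basic image model. Here sets of pixels more than a fixed distance apart are independent. The pixels split into boundedly many classes of independent variables, which gives (A1). A cumulant vanishes unless its indices are close together, which gives (A2). Large squares give (A3). This uses the fact that $\delta$ does not depend on $s$.
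4. *Any distribution that has an accurate and nearly incompressible PQ.* Suppose some PQ with bounded codewords has distortion at most $\delta'$. Suppose also that the entropies of its $m$ symbols sum to at most their joint entropy plus $\delta'm$. Marton's inequality [18] couples the code with independent symbols so that on average at most $m\sqrt{\delta'/2}$ positions differ. The distribution is then within mean squared distance $O(\sqrt{\delta'})d$ of a shifted source of type 2. For small $\delta'$, its samples are admissible with probability close to 1.

If $z$ contains an independent additive $N(0,\sigma^2I)$ term, Shannon's bound gives every rotation population distortion at least $\sigma^2h^{-2/r}$. For fixed $\sigma>0$, estimate (3) below then turns the theorem into a $(1+\varepsilon)$-approximation.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A *tuple* $T=(T_2,\dots,T_K)$ consists of symmetric tensors of the indicated orders, and $\|T\|_F^2=\sum_k\|T_k\|_F^2$. Its restriction to the columns of $U$ is $T|_U$. Flatten each $T_k$ into a $d\times d^{k-1}$ matrix and concatenate the results. We call $T$ *$\beta$-bounded* if this matrix has operator norm at most $\beta$. Restrictions and direct sums preserve this property.

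Let $S_k$ be the $k$th cumulant tensor of $z$, and let $S=(S_2,\dots,S_K)$. By (A2) and the Schur test, the flattening of $S_k$ has norm at most $B_k$. So $S$ is $\beta$-bounded for $\beta^2=\sum_{k=2}^KB_k^2$.

Eigendecompositions and convex programs are computed to inverse polynomial accuracy [10]. Our estimates have room for these errors, and we treat the solutions as exact.

### 2.2. From distortion to cumulants

We first replace the $k$-means cost by a function of finitely many cumulants.

**Lemma 2.2.** *For every $\varepsilon>0$ there are $K\geq 3$, $\zeta>0$ and a bounded, nonnegative, Lipschitz, efficiently computable function $\varphi$ of tuples on $\mathbb R^r$ with the following property. Let $\nu$ be a centered law on $\mathbb R^r$ satisfying (A1). Let $\nu'$ be any law whose moment tensors of orders at most $K$ are within $\zeta$ of those of $\nu$. Then*
$$|q(\nu')-\varphi(\kappa_2(\nu),\dots,\kappa_K(\nu))|\le\varepsilon .$$

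*Proof.* The centered laws satisfying (A1) form a compact set in the Wasserstein metric $W_2$. The function $q$ and all cumulants are continuous on this set. These laws are determined by their moments, so the cumulants separate points. By Stone–Weierstrass, a rational polynomial in finitely many cumulants approximates $q$ within $\varepsilon/2$. Clip its arguments to a large box and its values at zero to obtain $\varphi$.

It remains to ensure $|q(\nu')-q(\nu)|\le\varepsilon/2$. If this failed for every $K$ with $\zeta=1/K$, a subsequence of the laws $\nu$ would converge. All moments of the corresponding $\nu'$ would converge to those of the same limit. The laws $\nu'$ would then converge to it in $W_2$, a contradiction. □

Let $L\ge 1$ be a Lipschitz constant of $\varphi$, and put $\Phi(T,V)=\frac1d\sum_j\varphi(T|_{V_j})$. The restrictions to different $V_j$ occupy disjoint entries in the basis $V$. Hence
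$$|\Phi(T,V)-\Phi(T',V)|\le L\|T-T'\|_F/\sqrt d .\tag{1}$$

By (A1) and Markov's inequality, for $c$ large enough the event
$$\Big\|\frac1n\sum_iz_i^{\otimes k}-\mathbb Ez^{\otimes k}\Big\|_F^2\le\delta\qquad(1\le k\le 2K)\tag{2}$$
has probability at least $0.95$. We assume (2) from now on, with $\delta\le\min(1,\zeta^2)$.

Lemma 2.2 then applies to every block of every rotation of $Z=(z_i)$. Also $|\sqrt{D_X(V)}-\sqrt{D_Z(V)}|\le\sqrt\delta$ by the triangle inequality, and $D_Z(V)\le B_2+1$. Therefore
$$|D_X(V)-\Phi(S,V)|\le\varepsilon+C\sqrt\delta\qquad\text{for all }V.\tag{3}$$
In this section $C$ denotes constants depending only on $K$ and $B$. Lemma 2.2 also puts the population distortion within $\varepsilon$ of $\Phi(S,V)$.

### 2.3. Removing the noise

The empirical cumulants of $X$ can be far from $S$. Two convex programs repair them.

**Lemma 2.3.** *From $X$ we can compute in polynomial time a $\beta$-bounded tuple $T$ with $\|T-S\|_F^2\le C\sqrt\delta\,d$.*

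*Proof.* For polynomials in $v\in\mathbb R^d$, write $f\preceq g$ if $g-f$ is a sum of squares modulo $|v|^2-1$. All certificates below have degree bounded in terms of $K$. We use the fact that nonnegative binary forms and nonnegative univariate polynomials are sums of squares.

Call $f$ *bounded* if $f^2\preceq C$. Sums and products of bounded polynomials are bounded. Write $S_k(v)=S_k(v,\dots,v)$. Cauchy–Schwarz and the flattening bound give $S_k(v)^2\preceq B_k^2$. The moments $\mathbb E\langle v,z\rangle^k$ are polynomials in these cumulants, so they are bounded. By (2), so are the sample moments of order at most $2K$. Since $f\preceq(1+f^2)/2$, we obtain $\frac1n\sum_i\langle v,z_i\rangle^{2K}\preceq C_0$.

*First program.* Find $w_1,\dots,w_n$ minimizing $\sum_i|w_i-x_i|^2$ subject to
$$\frac1n\sum_i\langle v,w_i\rangle^{2K}\preceq C_0 .$$
The constraint is convex, because $\lambda a^{2K}+(1-\lambda)b^{2K}-(\lambda a+(1-\lambda)b)^{2K}$ is a sum of squares for $\lambda\in[0,1]$. A semidefinite program provides separation. The points $z_i$ are feasible, so
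$$N=\delta I+\frac1n\sum_i(w_i-z_i)(w_i-z_i)^T$$
has trace at most $5\delta d$.

Call $f$ *small* if $f^2\preceq Cv^TNv$. Sums of small polynomials are small, and so is a small polynomial times a bounded one. For $k\le K$, write
$$\langle v,w_i\rangle^k-\langle v,z_i\rangle^k=\langle v,w_i-z_i\rangle\,g_i(v).$$
Then $g_i^2\preceq C(1+\langle v,w_i\rangle^{2K}+\langle v,z_i\rangle^{2K})$. By Cauchy–Schwarz, the $k$th moments of the two datasets differ by a small polynomial. By (2), the moments of $(w_i)$ also differ from those of $z$ by small polynomials. All these moments are bounded.

Let $c_k(v)$ be the $k$th cumulant of $\langle v,w_i\rangle$ for uniform $i$. It is a fixed polynomial in the moments. Telescoping shows that $c_k(v)-S_k(v)$ is small.

*Second program.* Minimize $\|T\|_F$ over $\beta$-bounded tuples $T$ and positive semidefinite $N'$, subject to
$$\operatorname{tr}N'\le C_1\delta d,\qquad (c_k(v)-T_k(v))^2\preceq v^TN'v\quad(2\le k\le K).$$
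This is convex for the same reason as before. For suitable $C_1$, the tuple $S$ is feasible with $N'$ a multiple of $N$. So the solution has $\|T\|_F\le\|S\|_F$. It also satisfies $|T_k(v)-S_k(v)|^2\le v^TN''v$ on unit vectors, for some positive semidefinite $N''$ of trace at most $C\delta d$.

In the hidden basis, the polarization identity gives
$$|(T_k-S_k)_{i_1\dots i_k}|\le C\sum_{a=1}^k\sqrt{N''_{i_ai_a}} .$$
By (A2), $|\langle T-S,S\rangle|\le C\sum_i\sqrt{N''_{ii}}\le C\sqrt\delta\,d$. Finally,
$$\|T-S\|_F^2=\|T\|_F^2-\|S\|_F^2-2\langle T-S,S\rangle\le C\sqrt\delta\,d.\qquad\square$$

## 3. Asking for small subspaces that barely interact

We now need a basis in which $T$ is nearly block diagonal. Any such basis will do.

**Proposition 3.1.** *For every $K$ and $\varepsilon>0$ there is $\theta>0$ such that, for every $s$, there are $s'$ and a randomized polynomial-time algorithm with the following guarantee. Let $T$ and $S^\circ$ be $1$-bounded tuples with $\|T-S^\circ\|_F^2\le\theta d$. Suppose $S^\circ$ is block diagonal in some orthonormal basis, with cells of size at most $s$. Given only $T$, with probability at least $0.95$ the algorithm finds an orthogonal decomposition into subspaces of dimension at most $s'$ such that the block diagonal part $T^\circ$ of $T$ satisfies $\|T-T^\circ\|_F^2\le\varepsilon d$.*

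The *slices* of $T$ are the symmetric matrices $A_\alpha$ obtained by fixing the last $k-2$ indices of some $T_k$. One slice is $\Sigma=T_2$, and we call the others *higher*. Boundedness says that $\sum_\alpha A_\alpha^2\preceq I$. Define the seminorm
$$\partial(Y)=\Big(\sum_\alpha\|A_\alpha Y-YA_\alpha\|_F^2\Big)^{1/2}\le2\|Y\|_F .$$
It does not depend on the basis used for slicing. For an orthogonal projection, $\partial(P)^2=2\sum_\alpha\|(I-P)A_\alpha P\|_F^2$.

An entry outside the diagonal blocks has an index in a different block from its first index. So, by symmetry, a decomposition with projections $Q_a$ satisfies
$$\|T-T^\circ\|_F^2\le K\sum_a\partial(Q_a)^2.\tag{4}$$

Write $[Y]_t$ for the spectral projection of $Y$ onto its eigenvalues above $t$.

**Lemma 3.2** (after [4]). *For positive semidefinite $Y,Y'$ and $\gamma>0$,*

(a) $\displaystyle\int_0^\infty\partial([Y]_t)^2\,dt\le\partial(Y)\sqrt{2\operatorname{rank}Y}$;

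(b) $\displaystyle\int_\gamma^\infty\|[Y]_t-[Y']_t\|_F^2\,dt\le\gamma^{-1}\|Y-Y'\|_F\big(\|Y\|_F^2+\|Y'\|_F^2\big)^{1/2}$.

*Proof.* For (a), work in an eigenbasis of $Y$ and put $a_{il}=\sum_\alpha(A_\alpha)_{il}^2$. The row sums are at most 1. The integral equals $\sum a_{il}|\lambda_i-\lambda_l|$, while $\partial(Y)^2=\sum a_{il}(\lambda_i-\lambda_l)^2$. Pairs with different eigenvalues have total weight at most $2\operatorname{rank}Y$. Apply Cauchy–Schwarz.

For (b), argue in the same way with the doubly stochastic weights $\langle u_i,u'_l\rangle^2$ formed from the two eigenbases. Only pairs containing an eigenvalue above $\gamma$ contribute. Their total weight is at most $(\|Y\|_F^2+\|Y'\|_F^2)/\gamma^2$. □

As in the relaxation of [20], we first allow subspaces to overlap. An *$\eta$-fractional partition* is a finite family of orthogonal projections $P_a$ with weights $w_a\ge0$ such that
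$$\Big\|\sum_aw_aP_a-I\Big\|_*+\sum_aw_a\,\partial(P_a)^2\le\eta d.\tag{5}$$

### 3.1. Finding a fractional partition

**Lemma 3.3.** *For every $\eta\in(0,1)$ there is $\theta>0$, independent of $s$, with the following property. In the setting of Proposition 3.1, we can compute in polynomial time, with probability at least $0.95$, an $\eta$-fractional partition whose ranks are bounded in terms of $s$ and $\eta$.*

*Proof.* We build a polynomial list of projections and minimize the left side of (5) over weights on the list. This is a semidefinite program, so it suffices to show that the list contains a good family.

Put $\gamma=\eta/40$. In this proof, $o(d)$ means $d$ times a quantity that tends to zero as $\theta\to0$, uniformly in $d$ and $s$. We slice in the basis of $S^\circ$, and a superscript $\circ$ marks objects built from $S^\circ$.

*Step 1: sample the slices.* Let $A(g)=\sum g_\alpha A_\alpha$, summed over higher slices with independent standard Gaussian coefficients. Its law does not depend on the slicing basis, so we can sample it.

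The matrix Gaussian bound [28] gives $\Pr(\|A(g)\|\ge\rho)\le2de^{-\rho^2/2}$, which equals $1/2$ for $\rho^2=2\log4d$. Translating a symmetric set by a vector of length $\lambda$ multiplies its Gaussian measure by at least $e^{-\lambda^2/2}$. Taking $\lambda=\rho/\xi$ gives, for each higher $\alpha$,
$$\Pr\big(\|A(g)/\lambda-A_\alpha\|\le\xi\big)\ge\tfrac12(4d)^{-1/\xi^2}.$$
For any fixed $\xi\in(0,1)$, polynomially many samples of $A(g)/\lambda$ therefore contain, with probability $0.95$, a matrix $\tilde A_\alpha$ within $\xi$ of every higher slice.

*Step 2: approximate each cell.* Let $I_j$ be the set of higher slices whose fixed indices all lie in cell $j$. Then $|I_j|\le Ks^K$. Put
$$\Gamma_j=\sum_{\alpha\in I_j}A_\alpha^2,\qquad\Gamma=\sum_{\alpha\text{ higher}}A_\alpha^2 .$$
The matrix $\Gamma_j^\circ$ is supported on cell $j$, and $\sum_j\Gamma_j^\circ=\Gamma^\circ\preceq I$. For contractions, $\|FF^T-F'F'^T\|_F\le2\|F-F'\|_F$. Thus $\sum_j\|\Gamma_j-\Gamma_j^\circ\|_F^2$ and $\|\Gamma-\Gamma^\circ\|_F^2$ are both at most $4\theta d$.

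Let $\tilde\Gamma_j=\sum_{\alpha\in I_j}\tilde A_\alpha^2$, so that $\|\tilde\Gamma_j-\Gamma_j\|\le3\xi Ks^K$. Let $\hat\Gamma_j$ be its best approximation of rank at most $s$. The difference $E=\hat\Gamma_j-\Gamma_j^\circ$ has rank at most $2s$, and optimality gives $\|E\|_F^2\le2\langle E,\tilde\Gamma_j-\Gamma_j^\circ\rangle$. Hence
$$\|E\|_F\le6\xi Ks^K\sqrt{2s}+2\|\Gamma_j-\Gamma_j^\circ\|_F .$$
Choose $\xi$ so that the first term is at most $\sqrt\theta$. Then $\sum_j\|\hat\Gamma_j-\Gamma_j^\circ\|_F^2=o(d)$.

The algorithm finds all the $\hat\Gamma_j$, among other matrices, by trying every sum of at most $Ks^K$ squared samples.

*Step 3: account for the covariance.* Cut the real line into intervals of length $\gamma$ with a uniformly random offset. Let $\Pi_b$ and $\Pi_b^\circ$ be the spectral projections of $\Sigma$ and $\Sigma^\circ$ for interval $b$. At most $2/\gamma+2$ intervals meet $[-1,1]$.

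Two eigenvalues are separated with probability at most their distance divided by $\gamma$. With the weights from Lemma 3.2(b), this gives
$$\mathbb E\sum_b\|\Pi_b-\Pi_b^\circ\|_F^2\le\frac2\gamma\sqrt d\,\|\Sigma-\Sigma^\circ\|_F=o(d).$$
Fix an offset that attains this bound. The algorithm tries all of the at most $d+1$ ways in which an offset can group the eigenvalues of $\Sigma$.

Put $\mathcal PY=\sum_b\Pi_bY\Pi_b$. This map contracts the Frobenius norm. Moreover,
$$\|(\mathcal P-\mathcal P^\circ)\Gamma_j^\circ\|_F\le2\sum_b\|(\Pi_b-\Pi_b^\circ)\Gamma_j^\circ\|_F,\qquad\sum_j(\Gamma_j^\circ)^2\preceq I,$$
and the first bound also holds with $\Gamma^\circ$ in place of $\Gamma_j^\circ$. Therefore
$$\sum_j\|\mathcal P\hat\Gamma_j-\mathcal P^\circ\Gamma_j^\circ\|_F^2+\|\mathcal P\Gamma-\mathcal P^\circ\Gamma^\circ\|_F^2=o(d).$$
The squared Frobenius norms of all these matrices sum to $O(d)$. By Lemma 3.2(b) and Cauchy–Schwarz, there is $t\in[\gamma,2\gamma]$ for which the projections
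$$P_j=[\mathcal P\hat\Gamma_j]_t,\qquad J=I-[\mathcal P\Gamma]_t$$
and their counterparts $P_j^\circ=[\mathcal P^\circ\Gamma_j^\circ]_t$ and $J^\circ=I-[\mathcal P^\circ\Gamma^\circ]_t$ satisfy
$$\sum_j\|P_j-P_j^\circ\|_F^2+\|J-J^\circ\|_F^2=o(d).\tag{6}$$

*Step 4: the list.* Include $[\mathcal P\hat\Gamma]_t$ for all candidates $\hat\Gamma$ and all $t>0$. These have rank at most $s(2/\gamma+2)$. Also include $uu^T$ for each $u$ in a joint eigenbasis of $\mathcal P\Gamma$ and the $\Pi_b$. Give weight 1 to the $P_j$ and to those $uu^T$ that sum to $J$.

Each $\Pi_b^\circ$ preserves the cells. So $P_j^\circ$ is supported on cell $j$, and $J^\circ+\sum_jP_j^\circ=I$. By (6), the ranks of the $P_j$ sum to $O(d)$. Cauchy–Schwarz then makes the nuclear norm in (5) equal to $o(d)$.

For a chosen $u$, we have $u^T\Gamma u=u^T(\mathcal P\Gamma)u\le2\gamma$ and $|(I-uu^T)\Sigma u|\le\gamma$. Thus $\partial(uu^T)^2\le6\gamma$.

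The slices $A_\alpha^\circ$ preserve the cells, so $(I-P_j^\circ)A_\alpha^\circ P_j^\circ=J^\circ A_\alpha^\circ P_j^\circ$. Since $J^\circ$ commutes with every $\Pi_b^\circ$,
$$\sum_{j,\alpha}\|(I-P_j^\circ)A_\alpha^\circ P_j^\circ\|_F^2\le\operatorname{tr}(J^\circ\Gamma^\circ)+\|J^\circ\Sigma^\circ(I-J^\circ)\|_F^2\le2\gamma d+\gamma^2d .$$
Replacing $A_\alpha^\circ$ by $A_\alpha$ gives $\sum_j\partial(P_j^\circ)^2\le4(3\gamma+\theta)d$. By (6), $\sum_j\partial(P_j)^2\le24\gamma d+o(d)$.

The left side of (5) is thus at most $30\gamma d+o(d)$. This is at most $\eta d$ for small $\theta$. □

### 3.2. Rounding to orthogonal subspaces

The next lemma rounds with a loss that depends on neither the dimension nor the ranks.

**Lemma 3.4.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. From an $\eta$-fractional partition with ranks at most $s'$, we can compute in polynomial time mutually orthogonal projections $Q_a$ of rank at most $s'$ with $\sum_aQ_a=I$ and $\sum_a\partial(Q_a)^2\le\varepsilon d$.*

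*Proof.* Fix $0<p\le1/64$. Now $o(d)$ refers to $\eta\to0$ with $p$ fixed, uniformly in $d$ and $s'$.

Let $M=\sum_aw_aP_a$. We maintain a projection $H$ onto the unused space, with
$$HMH\preceq2H,\qquad\partial(H)^2=o(d).$$
Start with $H=I-[M]_2$, whose codimension is at most $\eta d$. While $\operatorname{tr}H\ge pd$, perform the following round.

*Compress.* Put $Y_a=HP_aH$ and $F_\alpha=A_\alpha H-HA_\alpha$. We have $\sum_\alpha F_\alpha^TF_\alpha\preceq I$, and hence
$$\sum_{a,\alpha}w_a\|F_\alpha P_a\|_F^2\le\partial(H)^2+\|M-I\|_*=o(d).$$
The product rule for commutators now gives $\sum_aw_a\partial(Y_a)^2=o(d)$.

The identity $Y_a=\int_0^1[Y_a]_t\,dt$ writes $Y_a$ as a finite combination of projections. We obtain nonzero projections $P'_b\preceq H$ of rank at most $s'$, with weights $w'_b$, such that
$$M':=\sum_bw'_bP'_b=HMH,\qquad\sum_bw'_b\,\partial(P'_b)^2=o(d).$$
The second statement follows from Lemma 3.2(a), Cauchy–Schwarz and $\operatorname{tr}M\le2d$. Note that $w'_b\le2$. Since $\|M'-H\|\le1$ and $\|M'-H\|_*\le\eta d$, we also have $\partial(M')^2=o(d)$.

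*Select.* Choose each $P'_b$ independently with probability $pw'_b$, and let $Y$ be the sum of the chosen projections. Put
$$\ell=\operatorname{tr}Y,\qquad e=\operatorname{tr}Y^2-\operatorname{tr}Y\ge0,\qquad f=\partial(Y)^2+\sum_{b\text{ chosen}}\partial(P'_b)^2 .$$
For small $\eta$,
$$\mathbb E\ell\ge p^2d/2,\qquad\mathbb Ee\le p^2\operatorname{tr}M'^2\le2p\,\mathbb E\ell,$$
$$\mathbb Ef\le p^2\partial(M')^2+2p\sum_bw'_b\partial(P'_b)^2\le\tau d,$$
where $\tau>0$ tends to zero with $\eta$.

So $\Psi=\ell-e/(8p)-f/\sqrt\tau$ has mean at least $p^2d/4$. It is a quadratic polynomial in the selection bits, and the method of conditional expectations finds a selection attaining its mean. For this selection,
$$\ell\ge p^2d/4,\qquad e\le8p\ell,\qquad f\le\sqrt\tau\,\ell .$$
Since $\ell^2\le d\operatorname{tr}Y^2\le(1+8p)d\ell$, we have $\ell\le2d$. Hence $f=o(d)$.

*Remove.* Let $G$ be the $d\times\ell$ matrix formed from orthonormal bases of the chosen projections. Then $GG^T=Y$ and $\|G^TG-I\|_F^2=e$. By Lemma 3.2(a), some $t\in[1/4,1/2]$ makes $R=[Y]_t\preceq H$ satisfy $\partial(R)^2=o(d)$. At most $4e$ eigenvalues of $G^TG$ are at most $t$. Therefore
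$$\operatorname{rank}R\ge(1-32p)\ell\ge p^2d/8 .$$
Form $U$ from $G$ by replacing each singular value by 1 if its square exceeds $t$, and by 0 otherwise. Then $UU^T=R$ and $\|G-U\|_F^2\le2e\le16p\ell$.

Replace $H$ by $H-R$. Both invariants persist. There are at most $8/p^2$ rounds, so the $o(d)$ bounds hold throughout.

*Assemble.* Concatenate the matrices of all rounds into $\bar G$ and $\bar U$. The ranges of the $U$'s are orthogonal, so $\bar U$ is a partial isometry of rank at least $(1-p-\eta)d$. It has at most $(1+64p)d$ columns, and $\|\bar G-\bar U\|_F^2=O(pd)$.

Make both matrices square by deleting columns or appending zero columns. Now $\bar U$ is a contraction with $\|\bar U\|_F^2\ge d-O(pd)$. An orthogonal polar factor $W$ of $\bar U$ therefore satisfies $\|W-\bar G\|_F^2=O(pd)$.

Group the columns of $W$ as those of $\bar G$ were grouped, with each appended column alone. Let $Q_a$ be the resulting projections. Let $P'_a$ be the chosen projection behind group $a$, or zero for an appended column. Then $\sum_a\|Q_a-P'_a\|_F^2=O(pd)$, and so
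$$\sum_a\partial(Q_a)^2\le2\sum_a\partial(P'_a)^2+O(pd)=o(d)+O(pd).$$
Choose $p$ small and then $\eta$ small. □

Lemmas 3.3 and 3.4, together with (4), prove Proposition 3.1.

## 4. The Approximation Scheme

The best rotation for $T^\circ$ may mix all of its blocks. We show that mixing boundedly many at a time is nearly as good.

**Lemma 4.1.** *Fix $\varphi,\beta,s'$ and $\varepsilon>0$. Given a $\beta$-bounded tuple $T^\circ$, presented as a direct sum of blocks of dimension at most $s'$, we can find in polynomial time a rotation $V$ with $\Phi(T^\circ,V)\le\min_{V'}\Phi(T^\circ,V')+\varepsilon$.*

*Proof.* For a tuple $T$ on a space of dimension divisible by $r$, write $F(T)=\min_V\sum_j\varphi(T|_{V_j})$.

Let $b=r\cdot s'!$. Pack blocks of equal dimension into *bundles* of dimension $b$. At most $s'$ bundles are incomplete, and we pad these with zero tensors in new coordinates. Let $N$ be the number of bundles. The number of new coordinates is bounded and divisible by $r$, so padding increases $F$ by at most $O(1)$.

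Fix $\xi\in(0,1)$ and a finite $\xi$-net of the $\beta$-bounded tuples on $\mathbb R^b$. Call its elements *types*, and assign each bundle to its nearest type. For a nonzero vector $a$ of type counts, let $|a|$ be its sum. Let $F(a)$ be the value of $F$ on the corresponding direct sum of types.

The points $(a/|a|,\,F(a)/|a|)$ form a bounded subset of a fixed finite-dimensional space. Hence there is $n_0$ such that the points with $|a|\le n_0$ are $\xi$-dense among them in $\ell_1$.

For each $a^*$ with $|a^*|\le n_0$, do the following.

1. By a search of constant size, find a rotation $V^*$ that attains $F(a^*)$ within $\xi$.
2. Form $t=\lfloor(N-s')/|a^*|\rfloor$ groups of $|a^*|$ unpadded bundles. Give as many positions as possible the types prescribed by $a^*$.
3. Apply $V^*$ in each group, and use any basis on the remaining coordinates of $\mathbb R^d$.

Return the best rotation found.

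Let $a$ be the actual count vector, and choose $a^*$ whose point is within $\xi$ of that of $a$. Since $ta^*\le Na^*/|a^*|$ coordinatewise, at most $\xi N+s'$ positions have the wrong type. So the tuple on the groups differs from $t$ copies of the ideal one by a squared Frobenius norm of at most $\xi^2N+4\beta^2b(\xi N+s')$.

Also $tF(a^*)\le F(a)+\xi N$, and (1) gives $F(a)\le F(T^\circ)+O(\xi d)+O(1)$. Only $O(n_0)$ coordinates lie outside the groups. Using (1) again, the rotation built from $a^*$ satisfies
$$d\,\Phi(T^\circ,V)\le F(T^\circ)+O(\sqrt\xi\,d)+O(\sqrt d+n_0),$$
with constants independent of $\xi$.

Choose $\xi$ small. The claim follows for all $d$ above a constant. For smaller $d$, search a net of the orthogonal group. □

**Algorithm 1**

1. Compute the denoised cumulants $T$ (Lemma 2.3).
2. List candidate subspaces and solve for a fractional partition (Lemma 3.3).
3. Round it to an orthogonal decomposition and form $T^\circ$ (Lemma 3.4).
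4. Optimize the rotation $V$ inside bounded groups of blocks (Lemma 4.1).
5. Solve $h$-means exactly on each $V_j^TX$.

*Proof of Theorem 2.1.* Lemma 2.2 fixes $K,\varphi,L$, and hence $\beta$. Proposition 3.1, with accuracy $(\varepsilon/L\beta)^2$, fixes $\theta$. Neither choice depends on $s$.

Let $S^\circ$ be $S$ with all entries across cells set to zero. Its entries still obey (A2), so it is $\beta$-bounded. By (A3), $\|S-S^\circ\|_F^2\le\delta d$. Using Lemma 2.3, choose $\delta$ so small that
$$\|T-S^\circ\|_F^2\le\theta\beta^2d,\qquad\|T-S\|_F\le\varepsilon\sqrt d/L,$$
and the right side of (3) is at most $2\varepsilon$.

Apply Proposition 3.1 to $T/\beta$. It yields $\|T^\circ-S\|_F\le2\varepsilon\sqrt d/L$. By (1) and (3),
$$|D_X(V)-\Phi(T^\circ,V)|\le4\varepsilon\qquad\text{for every }V.$$
Lemma 4.1 therefore returns a rotation with $D_X(V)\le\mathrm{OPT}(X)+9\varepsilon$. Step 5 attains $D_X(V)$ and takes time $n^{O(rh)}$ per subspace [11].

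Only the event (2) and the sampling in Lemma 3.3 can fail, with total probability at most $0.1$. Rescaling $\varepsilon$ completes the proof. □

**Complexity.** The running time is polynomial in $n$ and $d$, with an exponent depending on $r,h,B,\varepsilon$ and $s$. The choices of $K$ and $\varphi$ in Lemma 2.2 and of $n_0$ in Lemma 4.1 come from compactness. We prove that an algorithm exists for each setting of the parameters, but give no explicit bounds on these constants or on $\delta$.

## 5. Can the cell condition be dropped?

**Theorem 5.1.** *Let $r=1$ and $h=2$. There are $B$ and $\varepsilon_0>0$ such that, unless NP $\subseteq$ BPP, the following task has no randomized polynomial-time algorithm: given any sufficiently large polynomial number of noiseless samples $X$ from a source satisfying (A1) and (A2), find with probability $2/3$ a rotation with $D_X(V)\le\mathrm{OPT}(X)+\varepsilon_0$. This holds even when the covariance is the identity and the hidden basis is known.*

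**A hypergraph.** We use Petrank's theorem [24] on three-dimensional matching with boundedly many triples per element. It is NP-hard to distinguish instances that have a perfect matching from those in which every matching misses a fixed fraction of the elements.

Duplicate each element of the third class, so that the triples become quadruples. For each quadruple $(t_1,\dots,t_4)$, add a $4\times3$ array of new points. Its three columns are edges. Its $i$th row together with $t_i$ is also an edge. The result is a 4-uniform hypergraph on $d$ points, of bounded degree $\Delta$.

Two edges share at most one point. Also, no three edges meet pairwise in three distinct points. Indeed, a column meets only the mutually disjoint rows of its own array, and a row meets other rows only at its point $t_i$. So a point outside an edge is adjacent to at most one point of that edge.

Put $f(v)=\sum_e\prod_{a\in e}v_a$. The next lemma is a stability bound in the style of Motzkin and Straus [19].

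**Lemma 5.2.** *For unit $v$ we have $f(v)\le1/16$. For every $\xi>0$ there is $\xi'>0$, depending only on $\xi$ and $\Delta$, such that $f(v)\ge1/16-\xi'$ puts $v$ within $\xi$ of a vector with entries $\pm1/2$ on one edge and zero elsewhere.*

*Proof.* Let $x_a=v_a^2$. For an edge $e$, let $X_e$ and $u_e$ be the first and second elementary symmetric polynomials of $(x_a)_{a\in e}$. Put $u=\sum_eu_e$. The AM–GM inequality gives $f(v)\le u/6$.

Let $n_a$ be the total $x$-mass of the neighbors of $a$, so that $\sum_ax_an_a=2u$. If $e=\{a,b,c,c'\}$, then $n_a+n_b\le1+x_c+x_{c'}$. Newton's inequalities bound the third symmetric polynomial on $e$ by $X_eu_e/6$. Hence
$$4u^2\le\sum_ax_an_a^2=\sum_{\{a,b\}\text{ adjacent}}x_ax_b(n_a+n_b)\le u+\tfrac12\sum_eX_eu_e .$$
It follows that $f(v)\le1/24+\max_eX_e/48\le1/16$.

If $f(v)\ge1/16-\xi'$, some edge has $X_e\ge1-48\xi'$. Every other edge has three points outside $e$, so the other edges contribute $O(\Delta\xi')$ to $f$. The product on $e$ is then at least $1/16-O(\Delta\xi')$. The claim follows from the equality case of AM–GM and compactness. □

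*Proof of Theorem 5.1.* We first obtain a gap for $\sum_jf(v_j)$, where the $v_j$ are the columns of a rotation.

A perfect three-dimensional matching gives a perfect matching of the hypergraph: take rows for the chosen quadruples and columns for the others. On each matched edge use the vectors
$$\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1),\quad\tfrac12(1,-1,-1,1).$$
This rotation has $\sum_jf(v_j)=d/16$.

Conversely, suppose $\sum_jf(v_j)\ge(1/16-\xi\xi')d$ with $\xi\le1/20$. All but $\xi d$ columns are then within $\xi$ of a sign vector on an edge. Such columns on distinct intersecting edges cannot be orthogonal, and one edge carries at most four of them. So their edges form a matching that misses at most $\xi d$ points.

A fully covered array uses all its rows or all its columns. The arrays that use all their rows therefore give disjoint quadruples missing at most $5\xi d$ elements. Since $d$ is linear in the number of elements, a small fixed $\xi$ rules out the negative instances. These have $\sum_jf(v_j)\le(1/16-c')d$ for every rotation, with a constant $c'>0$.

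**A source.** Independently for each edge, let $u^e=(\sigma_a|g_a|)_{a\in e}$. Here the $g_a$ are independent standard Gaussians, and the signs are uniform subject to $\prod_a\sigma_a=-1$. Any three coordinates of $u^e$ are independent Gaussians, and the product of all four has mean $-4/\pi^2$.

For small $\gamma$, let $z$ be $\gamma\sum_eu^e$ plus independent Gaussian coordinates of variances $1-\gamma^2\deg(a)$. This source is symmetric and has identity covariance. The degree is bounded and the terms are subgaussian, so (A1) and (A2) hold in the standard basis with a fixed $B$. For unit $v$, the fourth cumulant of $\langle v,z\rangle$ is
$$\kappa=-96\gamma^4f(v)/\pi^2 .$$

The variable $\langle v,z\rangle$ is a Gaussian plus $\gamma w$, where $w$ is independent of it, symmetric, and has uniformly bounded moments. Replacing $w$ by a Gaussian of the same variance gives the standard Gaussian density $\psi$. Taylor expansion in $\gamma w$ shows that $\langle v,z\rangle$ has density
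$$\psi+\frac\kappa{24}\psi''''+O(\gamma^5)\qquad\text{in }L^1\big((1+t^2)\,dt\big).$$

The standard Gaussian has the unique optimal two-point codebook $\pm\sqrt{2/\pi}$ [9]. Optimal codebooks are stable under $W_2$ convergence to a law with a unique optimum [25]. So the optimal codebooks of $\langle v,z\rangle$ converge to this one as $\gamma\to0$, uniformly in $v$ and the instance.

Evaluating the cost at each of the two codebooks, and using $\int(|t|-\sqrt{2/\pi})^2\psi''''(t)\,dt=4/\pi$, gives
$$q(\langle v,z\rangle)=1-\frac2\pi-\frac{16}{\pi^3}\gamma^4f(v)+o(\gamma^4)$$
uniformly.

Fix $\gamma$ small. The population optima of positive and negative instances are then separated by at least $5\varepsilon_0$ for some constant $\varepsilon_0>0$. By Lemma 2.2 and (2), with high probability polynomially many samples approximate the population distortion of every rotation within $\varepsilon_0$. The empirical distortion of the returned rotation therefore decides the matching instance. □

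## 6. Summary

For fixed subspace dimension and codebook size, we showed that a product quantizer within additive $\varepsilon$ of the global optimum can be learned in polynomial time. The source must have subexponential tails and, in some unknown basis, summable cumulants that are nearly confined to bounded cells. The subspaces are built from eigendecompositions of cumulant slices, a semidefinite relaxation and a bounded local optimization. Without the cell condition the same goal is NP-hard under randomized reductions. Explicit constants and a practical running time remain open.
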